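# Locally Nearest Low-Rank Correlation Matrices in Smoothed Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a locally nearest correlation matrix of rank $d\ge2$ can be computed in smoothed polynomial time, for arbitrary positive weights. The target is a random correlation matrix whose law changes little under small translations. Examples are an arbitrary correlation matrix with a small random perturbation, and a Gaussian sample correlation matrix based on sufficiently many observations. A randomized procedure, built from the majorization sweeps of Pietersz & Groenen (2004), produces a starting point. With probability at least $1-\varepsilon$, majorization converges from that point to a local minimum that is strict up to rotation. The rate is linear, and the limiting correlation matrix does not depend on the order of the rows. The number of arithmetic operations is polynomial in the dimension, the ratio of the weights, the inverse noise level, $1/\varepsilon$ and the number of digits required. For rank one, where zero weights are allowed, a variant finds a locally maximal cut of an arbitrary graph in smoothed polynomial time.

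**Key words:** rank, correlation matrix, majorization, local minimum, smoothed analysis

**JEL Classification:** C61, G13

## 1 Introduction

This paper concerns the time needed to find a locally best low-rank approximation of a correlation matrix. The question arises when $n$ correlated interest rates are simulated with $d<n$ Brownian factors. Rate $i$ receives a vector $x_i\in\mathbb R^d$ of factor loadings. Its volatility is preserved if $x_i$ has unit length, and the model correlation between rates $i$ and $j$ is then $\langle x_i,x_j\rangle$. Calibration to a target $R=(r_{ij})$ is the following problem:

$$
\begin{array}{rl}
\text{Find} & X\in\mathbb R^{n\times d}\text{ with rows }x_1,\dots,x_n,\\
\text{to minimize} & f_R(X):=\tfrac12\sum_{i<j}w_{ij}\,(r_{ij}-\langle x_i,x_j\rangle)^2,\\
\text{subject to} & |x_i|=1,\quad i=1,\dots,n.
\end{array}\tag{1}
$$

Unless stated otherwise, $2\le d<n$ and $0<w\le w_{ij}=w_{ji}\le1$. A feasible $X$ is called a *configuration*. Its *rotations* $XO$, with $O$ orthogonal, all give the same correlation matrix.

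Pietersz & Groenen (2004) asked for a method that is fast, is simple, accepts general weights, and is guaranteed to converge to a local minimum. For their majorization algorithm, the convergence theorem concerns only the stationarity of cluster points. Local minimality and speed were supported by experiments. They also stated that the local rate is sub-linear, and observed that the result can depend on the order in which the rows are updated.

The main obstacle to a guarantee is near-degeneracy. A point with a small gradient and an almost positive semidefinite Hessian need not be close to any local minimum. Perturbing the target does not by itself settle the matter. There may be exponentially many stationary points, and the point that an algorithm approaches depends on the perturbation.

We overcome this obstacle for random targets of the following kind. Identify a symmetric matrix with unit diagonal with the vector of its $N=n(n-1)/2$ entries above the diagonal.

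**Definition 1** *Let $0<\sigma\le1$. A random target $R$ is $\sigma$-smooth if, for every $v\in\mathbb R^N$, the total variation distance between the laws of $R$ and $R+v$ is at most $|v|/\sigma$.*

Our main result, Theorem 1, applies to every $\sigma$-smooth random correlation matrix. With probability at least $1-\varepsilon$, it locates a strict local minimum of (1), up to rotation, to within distance $2^{-b}$ in

$$\Big(\frac{n}{w\sigma\varepsilon}\Big)^{O(1)}(1+b)$$

arithmetic operations and square roots. The exponent does not depend on $d$. No assumption is made on spectral gaps, on the duality gap or on the stationary points.

The idea comes from daily recalibration. Suppose that the target performs a random walk with steps of size $\delta$, and that after each step majorization is restarted from the previous configuration. Since the steps have mean zero, each raises the expected objective by only order $\delta^2$. At a saddle point or a nearly flat point, majorization recovers a much larger multiple of $\delta^2$. The objective is nonnegative, so such dates must be rare. To solve a single problem, we simulate a history that ends at the given target. Smoothness makes the simulated history almost indistinguishable from a genuine one.

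The result concerns local minima, not global ones. Our exponents are large, and we make no claim about practical running times.

The paper proceeds as follows. First, we review earlier work. Second, we collect the properties of majorization that are needed. Third, we state and analyse the algorithm. Fourth, we treat examples of smooth targets, the one-factor case and the order effect. We close with conclusions.

## 2 Literature Review

Four lines of work are relevant.

First, there are methods designed for (1). Besides majorization, they include the Lagrange multiplier method of Zhang & Wu (2003), the Riemannian methods of Grubišić & Pietersz (2007) and the majorized penalty method of Gao & Sun (2010). The multipliers certify a global minimum when an eigenvalue condition holds, and Newton's method is fast near a nondegenerate solution. These results do not bound the time needed to get near a local minimum.

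Second, there is the theory of saddle avoidance. Lee et al. (2019) prove that many first-order methods avoid strict saddle points from almost every start. Chen, Li & Lu (2023) and Chen, Li & Li (2025) treat random coordinate orders. These statements are asymptotic, and escape can take exponential time (Du et al. 2017). Perturbed gradient methods reach an approximate second-order stationary point in time polynomial in the inverse tolerance (Jin et al. 2017, Criscitiello & Boumal 2019). To conclude that a local minimum is nearby, one must add a quantitative assumption on the stationary points. We prove the required conditioning for the point that our algorithm returns.

Third, there are worst-case hardness results for related problems. Approximating a local minimizer of a quadratic function over a polytope is NP-hard (Ahmadi & Zhang 2022). For general smooth objectives on a box, computing even a first-order stationary point to exponential precision is complete for the class CLS (Fearnley et al. 2023).

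Fourth, there is smoothed analysis, introduced by Spielman & Teng (2004). Cifuentes & Moitra (2022) give smoothed polynomial guarantees for factorized semidefinite programs, at ranks high enough that the convex program is solved. Here the rank constraint is binding. For local search in the maximum cut problem, the smoothed bounds known to us are polynomial on complete graphs (Angel et al. 2017) and quasi-polynomial on general graphs (Etscheid & Röglin 2017, Chen et al. 2020).

Several ingredients below have precedents. Local search on data with vanishing noise is the noising heuristic of Charon & Hudry (1993). Hiding a shift inside a random perturbation is used by Kalai & Vempala (2005). The comparison of two perturbed runs follows Jin et al. (2017). Section 4.3 is a standard error-bound argument with the constants tracked; see Wang, Chang & Kolter (2017) for row-wise updates with a linear objective. We have not seen elsewhere the use of a simulated history to bound the condition number of the minimum that is found.

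## 3 Majorization and the Derivatives of the Objective

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $s(X)$ for the $d$-th singular value of $X$. The letter $C$ denotes an absolute constant that may change from line to line. Put $c_{ij}=\langle x_i,x_j\rangle$ and

$$B_i=\sum_{j\ne i}w_{ij}x_jx_j^T,\qquad a_i=\sum_{j\ne i}w_{ij}r_{ij}x_j.$$

Define the symmetric $n\times n$ matrix $L$ by

$$L_{ij}=w_{ij}(c_{ij}-r_{ij})\quad(i\ne j),\qquad L_{ii}=-\sum_{j\ne i}L_{ij}c_{ij}.$$

A matrix $V$ is *tangent* at $X$ if its rows satisfy $v_i\perp x_i$. Let $P$ be the orthogonal projection onto the tangent space, which acts on row $i$ as $P_i=I-x_ix_i^T$. The gradient of $f_R$ on the product of spheres is $G=LX$, with rows $g_i=P_i(B_ix_i-a_i)$. When all $|r_{ij}|\le2$ and $|x_i|\le1$, the polynomials $f$ and $G$ and their first three derivatives in $(R,X)$ are bounded by $n^C$.

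The update of Pietersz & Groenen (2004) takes a number $\lambda\ge\lambda_{\max}(B_i)$ and replaces $x_i$ by

$$x_i^+=z/|z|,\qquad z=\lambda x_i-B_ix_i+a_i=m_ix_i-g_i,\qquad m_i:=\lambda+L_{ii}.$$

The row is left unchanged if $z=0$. Their main choice is $\lambda=\lambda_{\max}(B_i)$. We allow any $\lambda\in[\lambda_{\max}(B_i),6n]$. A *sweep* updates every row once, in some order.

Let $p=x_i^+-x_i$. Since $\langle x_i^+,p\rangle=-\langle x_i,p\rangle=|p|^2/2$, the update lowers the objective by exactly

$$-\langle\lambda x_i-z,p\rangle-\tfrac12p^TB_ip=\tfrac12|z||p|^2+\tfrac12p^T(\lambda I-B_i)p\ \ge\ \tfrac12|z||p|^2.\tag{2}$$

Moreover $g_i=-|z|P_ip$. If all $|r_{ij}|\le2$, then $|z|\le9n$. The Lipschitz bound on $G$ then shows that a sweep from $Y$ to $Y^+$ satisfies

$$|G(Y)|\le n^C\,|Y^+-Y|.\tag{3}$$

For tangent $V$, define $JV\in\mathbb R^N$ by $(JV)_{ij}=\langle v_i,x_j\rangle+\langle x_i,v_j\rangle$. Differentiating twice along great circles gives the Hessian $H$ on the tangent space:

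$$q(V):=\langle V,HV\rangle=\sum_{i<j}w_{ij}(JV)_{ij}^2+\operatorname{tr}(V^TLV).\tag{4}$$

Its blocks are

$$H_{ii}=P_i(B_i+L_{ii}I)P_i,\qquad H_{ij}v=w_{ij}P_i\big((c_{ij}-r_{ij})v+\langle v,x_i\rangle x_j\big).$$

In particular $H_{ii}\preceq m_iI$. If $R$ is a correlation matrix, then $|L_{ii}|\le2n$, $\|H_{ij}\|\le3$ for $i\ne j$, and $\|H\|\le6n$.

The tangent matrices $X\Omega$, with $\Omega$ skew-symmetric, are called *vertical*. They are annihilated by $J$. Their orthogonal complement consists of the tangent $V$ for which $X^TV$ is symmetric, and these are called *horizontal*. If $s(X)>0$, then

$$|JV|\ge s(X)|V|\quad(V\text{ horizontal}),\qquad |HV|\le\frac{|G|}{s(X)}|V|\quad(V\text{ vertical}).\tag{5}$$

The first bound follows from $|JV|^2=|XV^T|^2+\operatorname{tr}((X^TV)^2)$, which also gives $\|J\|^2\le2n$. For the second, differentiate $G(Xe^{t\Omega})=G(X)e^{t\Omega}$ to obtain $H(X\Omega)=P(G\Omega)$.

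## 4 The Algorithm and Its Analysis

A *kick* of size $\delta\le1/2$ acts on a pair $(R,X)$. It selects one of the $N+nd$ coordinates of the pair uniformly at random, and adds $+\delta$ or $-\delta$ with equal probability. If the coordinate belongs to $X$, the affected row is rescaled to unit length. There are at most $3n^2$ kicks, all equally likely.

A *stage* consists of a kick followed by $T$ sweeps for the kicked target, in the order $1,\dots,n$ and with $\lambda=6n$.

---

**Algorithm 1** Majorization along a simulated history.

**Input:** $R$, the weights, $d$, integers $K$ and $T$, and $\delta$.

1. Draw $k$ uniformly from $\{0,\dots,K-1\}$, and draw $k$ independent kicks.
2. Let $v\in\mathbb R^N$ be the sum of those kicks that act on the target. Set $R_0:=R-v$.
3. Choose a configuration $X_0$ by any measurable rule that uses $R_0$ only.
4. For $j=1,\dots,k$, obtain $(R_j,X_j)$ from $(R_{j-1},X_{j-1})$ by a stage with the $j$-th kick.

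**Output:** $X:=X_k$.

---

By construction $R_k=R$, so the algorithm ends at the given target. In step 3 one may use a fixed configuration, or the modified principal component solution for $R_0$ where it is defined.

**Theorem 1 (Local minima in smoothed polynomial time)** *There is an absolute constant $c$ with the following property. Let $2\le d<n$, $0<w\le w_{ij}\le1$ and $0<\varepsilon\le1$. Let $R$ be a $\sigma$-smooth random correlation matrix, and put $Q=n/(w\sigma\varepsilon)$. One can choose $K,T,\delta$, depending only on $n,w,\sigma,\varepsilon$ and with $KT\le Q^c$, such that the following holds with probability at least $1-\varepsilon$ over $R$ and the draws of Algorithm 1.*

*There is a configuration $X^*$ of rank $d$ such that*

*(i) $X^*$ is a local minimum of $f_R$, strict up to rotation;*

*(ii) every sequence $Y_0=X,Y_1,Y_2,\dots$ of sweeps for the target $R$, in arbitrary orders and with arbitrary $\lambda\in[\lambda_{\max}(B_i),6n]$, converges to a rotation $Y_\infty$ of $X^*$, and*

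$$|Y_t-Y_\infty|\le\exp(-t/Q^c)\qquad\text{for all }t\ge0.$$

A sweep with $\lambda=6n$ takes $O(n^2d)$ operations, which gives the count stated in the introduction.

The proof uses the *dissipation* $D(R,X)$. This is the decrease of the objective during the $T$ sweeps of a stage started at $(R,X)$, averaged over the kick. First, we show that the output usually has small dissipation. Second, we show that small dissipation forces a small gradient and a well-conditioned Hessian. Third, we deduce linear convergence.

### 4.1 The Dissipation Is Usually Small

**Lemma 1** *Let $1\le d<n$, let $R$ be $\sigma$-smooth with $\mathbb E\,r_{ij}^2\le1$, and let $0\le w_{ij}\le1$. Suppose that $\eta:=\delta\sqrt K\le1$. For every $\tau>0$, the output of Algorithm 1 satisfies*

$$\mathbb P\big(D(R,X)>\tau\big)\le\frac\eta\sigma+\frac{8n^2}{K\tau}.$$

*The same holds if the $T$ sweeps are replaced by any measurable map of the current pair that leaves the target unchanged and does not increase the objective.*

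*Proof:* Consider first a *forward experiment*. In it, $R_0$ has the law of $R$ and is independent of $k$ and of $K$ independent kicks, and all $K$ stages are run. Each kick is then independent of the pair on which it acts. Every entry of every $R_j$ has expected absolute value at most $1+\eta\le2$.

Averaged over its sign, a kick to the target raises the objective by at most $\delta^2/2$. A kick to row $i$ moves that row along a curve $t\mapsto(x_i+te)/|x_i+te|$. For $|t|\le1/2$, the first two derivatives of this curve have norms at most $2$ and $8$. The second derivative of the objective along it is therefore at most $\sum_{j\ne i}(12+8|r_{ij}|)$. The first-order term cancels when we average over the sign. In either case, a kick raises the expected objective by at most $14n\delta^2$.

The initial expected objective is at most $2N\le n^2$, and the final objective is nonnegative. Hence

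$$\sum_{j=0}^{K-1}\mathbb E\,D(R_j,X_j)\le n^2+14nK\delta^2\le8n^2.$$

Since $k$ is uniform, Markov's inequality gives $\mathbb P(D(R_k,X_k)>\tau)\le8n^2/(K\tau)$ in the forward experiment.

In Algorithm 1, the pair $(R_k,X_k)$ is the same function of $R_0$, $k$ and the kicks. Conditionally on $k$ and the kicks, the only difference is that $R_0$ has the law of $R-v$ instead of that of $R$. The two joint laws are therefore within total variation distance $\mathbb E|v|/\sigma$. The kicks are independent with mean zero, so $\mathbb E|v|^2\le K\delta^2=\eta^2$. Since $R_k=R$ in Algorithm 1, the result follows. □

### 4.2 Small Dissipation Forces Positive Curvature

Fix a correlation matrix $R$ and a configuration $X$, and take $\lambda=6n$, so that $4n\le m_i\le8n$. Let $Z$ be the block lower triangular operator on the tangent space with diagonal blocks $m_iI$ and blocks $H_{ij}$ for $i>j$. Its strictly lower part has norm at most $3n$. Hence $\|Z\|\le11n$ and $\|Z^{-1}\|\le1/n$. The linearized sweep is

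$$S=I-Z^{-1}H.$$

Put $h=\max\{0,-\lambda_{\min}(H)\}$. The next lemma is a quantitative form of the classical fact that Gauss–Seidel iteration is unstable on an indefinite form.

**Lemma 2** *If $h>0$, the spectral radius of $S$ is at least $\big(1+h/(31n)\big)^{1/(2nd)}$.*

*Proof:* The operator $Z+Z^T-H$ is block diagonal, with blocks $2m_iI-H_{ii}\succeq4nI$. With $p=Z^{-1}HV$ we obtain

$$q(V)-q(SV)=\langle p,(Z+Z^T-H)p\rangle\ge4n|p|^2\ge\frac{|HV|^2}{31n}.\tag{6}$$

Let $E_0$ be the span of the eigenvectors of $H$ with negative eigenvalues, and let $E_t=S^tE_0$. By (6), $\sqrt{-q}$ is a Euclidean norm on each $E_t$. Also, $S:E_t\to E_{t+1}$ is a bijection that shortens no vector in these norms.

The orthogonal projection from $E_t$ to $E_0$ is injective, because $q\ge0$ on $E_0^\perp$. It is therefore onto. Choose $V\in E_t$ that projects to a unit eigenvector with eigenvalue $-h$. Then $0<-q(V)\le h$ and $|HV|\ge h$. By (6), $S$ lengthens $V$ by a factor of at least $\alpha:=(1+h/(31n))^{1/2}$.

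It follows that $S:E_t\to E_{t+1}$ multiplies volume by at least $\alpha$. Hence $S^t$ lengthens some vector of $E_0$ by a factor of at least $\alpha^{t/(nd)}$. On $E_0$ the norm $\sqrt{-q}$ is equivalent to $|\cdot|$, and on every $E_t$ it is at most $\sqrt h\,|\cdot|$. Thus $\lim_t\|S^t\|^{1/t}\ge\alpha^{1/(nd)}$. □

**Proposition 1** *There are absolute positive integers $c_1,c_2$ with the following property. Let $R$ be a correlation matrix with $\lambda_{\min}(R)\ge\theta>0$. Let $A\ge n/(w\theta)$ be an integer, and let $T=A^{c_1}$ and $\delta\le A^{-c_2}$. If $D(R,X)\le A\delta^2$, then*

$$|G|\le A^{c_2}\delta,\qquad s(X)\ge A^{-c_2},\qquad q(V)\ge A^{-c_2}|V|^2\ \text{ for all horizontal }V.$$

*Proof:* We write $\mathrm{poly}$ for a bound of the form $A^C$, where $C$ does not depend on $c_1$ or $c_2$. Since $A\ge n\ge3$, this absorbs constants and powers of $n$, $1/w$ and $1/\theta$. We choose $c_1$ sufficiently large, and then $c_2$ sufficiently large in terms of $c_1$.

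*Step 1: the gradient.* For each individual kick, the sweeps lower the objective by at most $3n^2A\delta^2$. Let $Y_0$ be the configuration just after the kick, and $Y_t$ the configuration after $t$ sweeps. The kicked target has entries in $[-2,2]$, so $|z|\ge3n$ in every update. By (2),

$$\sum_{t<T}|Y_{t+1}-Y_t|^2\le\mathrm{poly}\cdot\delta^2.\tag{7}$$

Apply (3) to the first sweep, and use the Lipschitz bound on $G$ to undo the kick. This gives $|G|\le\mathrm{poly}\cdot\delta$ at $(R,X)$. By (7) and the Cauchy–Schwarz inequality, all configurations visited during the stage lie within $\mathrm{poly}\cdot\sqrt T\,\delta$ of $X$.

*Step 2: opposite kicks.* Fix a coordinate, and let $Y_t^+$ and $Y_t^-$ be the runs for the two signs. Put

$$U_t=\frac{P(Y_t^+-Y_t^-)}{2\delta},$$

where $P$ is the projection at $X$. Taylor expansion, carried out in Appendix A, gives

$$Z(U_{t+1}-U_t)=-b-HU_t+O(\mathrm{poly}\cdot T\delta),\qquad t<T.\tag{8}$$

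If the coordinate is $r_{ij}$, then $b=-w_{ij}J^Te_{ij}$ and $U_0=0$, where $e_{ij}$ is the coordinate vector of $\mathbb R^N$. If it is the coordinate of $X$ with basis matrix $e$, then $b=0$ and $U_0=Pe+O(\delta)$. In both cases (7) gives

$$\sum_{t<T}|U_{t+1}-U_t|^2\le\mathrm{poly},\qquad\max_{t\le T}|U_t|\le\mathrm{poly}\cdot\sqrt T.\tag{9}$$

*Step 3: negative curvature is at most of order $(\log T)/T$.* Let $M=\max_{0\le t\le T}\|S^t\|$. For a coordinate of $X$, iterating (8) gives

$$U_t=S^tPe+O(M\cdot\mathrm{poly}\cdot T^2\delta).$$

Now $\|S^t\|^2\le\sum_e|S^tPe|^2$, where the sum runs over all $nd$ coordinates. So (9) yields

$$M\le\mathrm{poly}\cdot\sqrt T+M\cdot\mathrm{poly}\cdot T^2\delta.$$

For $c_2$ large, the last term is at most $M/2$. Hence $\|S^T\|\le\mathrm{poly}\cdot\sqrt T$. By Lemma 2 and $h\le6n$,

$$h\le\mathrm{poly}\cdot\frac{\log T}{T}.\tag{10}$$

*Step 4: the rank does not collapse.* The definition of $L$ gives $\operatorname{tr}(LR)=-4f_R(X)$. The matrix $XX^T$ is singular, so $\|R-XX^T\|\ge\theta$, and therefore $4f_R(X)\ge w\theta^2$. Since $R\succeq0$ has trace $n$, there is a unit vector $u\in\mathbb R^n$ with

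$$u^TLu\le-w\theta^2/n.$$

Choose a unit vector $y\in\mathbb R^d$ with $|Xy|=s(X)$, and let $V$ have rows $u_iP_iy$. Then $V$ is tangent, $|V|\le1$ and $|V-uy^T|\le s(X)$. Also

$$|JV|\le\sqrt2\,|XV^T|\le\sqrt2\,(1+\sqrt n)\,s(X).$$

By (4),

$$-h\le q(V)\le-w\theta^2/n+\mathrm{poly}\cdot s(X).$$

For $c_1$ large, (10) gives $h\le w\theta^2/(2n)$. Thus $s(X)\ge1/\mathrm{poly}$, with an exponent that does not depend on $c_1$.

*Step 5: horizontal curvature is at least of order $1/\sqrt T$.* Let $\gamma_0$ be the minimum of $q$ over horizontal unit vectors, attained at $V$. The horizontal component of $HV$ is $\gamma_0V$. By (5) and the symmetry of $H$, its vertical component has norm at most $|G|/s(X)$. Therefore

$$|HV|\le|\gamma_0|+\mathrm{poly}\cdot\delta.$$

By (5) again, some pair $i<j$ has $|(JV)_{ij}|\ge s(X)/n$. For the kicks to this $r_{ij}$ we thus have $|\langle b,V\rangle|\ge1/\mathrm{poly}$. By (9), there is a $t<T$ with $|U_{t+1}-U_t|\le\mathrm{poly}/\sqrt T$. Take the inner product of (8) with $V$ at this $t$:

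$$\frac1{\mathrm{poly}}\le\mathrm{poly}\cdot\Big(\frac1{\sqrt T}+|\gamma_0|\sqrt T+T\delta\Big).$$

For $c_1$ and then $c_2$ large, the first and third terms contribute at most half of the left side. Hence

$$|\gamma_0|\ge\frac1{\mathrm{poly}\cdot\sqrt T}.$$

For $c_1$ large, this exceeds the bound on $h$ in (10). Since $\gamma_0\ge-h$, the number $\gamma_0$ is positive. A final increase of $c_2$ gives all three assertions. □

### 4.3 Local Rate of Convergence

**Proposition 2** *There is an absolute constant $c_3$ with the following property. Let $R$ be a correlation matrix and $0<\gamma\le1$. Suppose that, at $X$,*

$$s(X)\ge\gamma,\qquad q(V)\ge\gamma|V|^2\ \text{ for all horizontal }V,\qquad|G|\le(\gamma/n)^{c_3}.\tag{11}$$

*Then there is a configuration $X^*$ of rank $d$ for which (i) and (ii) of Theorem 1 hold, with $(n/\gamma)^{c_3}$ in place of $Q^c$.*

*Proof:* Let $\exp_X(V)$ move each row along the great circle with initial velocity $v_i$. This map is 1-Lipschitz. Put $\varphi(V)=f_R(\exp_XV)$ for horizontal $V$. The Hessian of $\varphi$ at $0$ is $q$, and its third derivatives are bounded by $n^C$. So $\varphi$ is strongly convex, with modulus $\gamma/2$, on a ball $|V|\le\rho:=(\gamma/n)^C$. For $c_3$ large, its minimizer $V^*$ on this ball satisfies $|V^*|\le2|G|/\gamma<\rho$, and $X^*:=\exp_XV^*$ has rank $d$.

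Let $\mathcal U$ be the set of configurations within geodesic distance $\rho$ of a rotation of $X$. A shortest geodesic to the set of rotations meets that set orthogonally. Hence each $Y\in\mathcal U$ is a rotation of $\exp_XV$ for some horizontal $V$ with $|V|\le\rho$. The minimizers of $f_R$ on $\mathcal U$ are therefore exactly the rotations of $X^*$, which proves (i). Strong convexity also gives

$$f_R(Y)-f_R(X^*)\le|G(Y)|^2/\gamma,\qquad Y\in\mathcal U.\tag{12}$$

Next we bound $m_i$ from below. It suffices to take $\lambda=\lambda_{\max}(B_i)$. Let $V$ be a unit tangent matrix at $X$ supported on row $i$. Then $|JV|=|Xv_i|\ge\gamma$, so the horizontal component of $V$ has squared norm at least $\gamma^2/(2n)$. By (5) and (11),

$$m_i\ge q(V)\ge\frac{\gamma^3}{2n}-\frac{2|G|}\gamma\ge\frac{\gamma^3}{4n}.$$

The function $\lambda_{\max}(B_i)+L_{ii}$ is $n^C$-Lipschitz and invariant under rotation. If the exponent in $\rho$ is taken large enough, then $m_i\ge\mu:=\gamma^3/(8n)$ throughout $\mathcal U$.

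Suppose that $Y\in\mathcal U$ and $f_R(Y)\le f_R(X)$. By strong convexity, $Y$ is within $4|G|/\gamma$ of a rotation of $X$. Hence $|G(Y)|\le n^C|G|/\gamma$. A row update moves $Y$ by at most $|G(Y)|/\mu$. For $c_3$ large, the new configuration again lies in $\mathcal U$, and its objective value is no larger. Thus all iterates remain in $\mathcal U$, whatever the order of the rows.

By (2), (3) and (12), every sweep satisfies

$$f_R(Y_t)-f_R(Y_{t+1})\ge\frac\mu2|Y_{t+1}-Y_t|^2\ge2\kappa\,\big(f_R(Y_t)-f_R(X^*)\big),$$

with $\kappa=(\gamma/n)^C$. It follows that $f_R(Y_t)-f_R(X^*)\le e^{-2\kappa t}|G|^2/\gamma$, and that

$$|Y_{t+1}-Y_t|\le\sqrt{2/(\mu\gamma)}\;|G|\,e^{-\kappa t}.$$

So $Y_t$ converges to a minimizer of $f_R$ on $\mathcal U$. Summing the steps gives $|Y_t-Y_\infty|\le e^{-\kappa t}$ for $c_3$ large. □

### 4.4 Proof of Theorem 1

Put $\eta=\varepsilon\sigma/3$, $a=\eta/n^2$ and $\theta=a/n^2$.

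We first bound the least eigenvalue of $R$. Since $R$ is a correlation matrix with probability one, each of the $2N$ targets $R\pm ae_{ij}$ fails to be one with probability at most $a/\sigma$. With probability at least $1-\varepsilon/3$, none of them fails. Their convex hull contains $R+(a/N)(R-I)$, which is then positive semidefinite. On this event

$$\lambda_{\min}(R)\ge a/(N+a)\ge\theta.$$

Now set

$$A=\Big\lceil\max\Big\{\frac n{w\theta},\ \frac{24n^2}{\varepsilon\eta^2}\Big\}\Big\rceil,\qquad T=A^{c_1},\qquad\gamma=A^{-c_2}.$$

Let $K$ be the least positive integer for which $\delta:=\eta/\sqrt K$ satisfies $A^{c_2}\delta\le(\gamma/n)^{c_3}$. The numbers $A$, $T$, $K$ and $1/\gamma$ are all bounded by fixed powers of $Q$.

Lemma 1 with $\tau=A\delta^2$ gives

$$\mathbb P\big(D(R,X)>A\delta^2\big)\le\frac\eta\sigma+\frac{8n^2}{A\eta^2}\le\frac{2\varepsilon}3.$$

So Proposition 1 applies to $(R,X)$ with probability at least $1-\varepsilon$. It yields (11), and Proposition 2 completes the proof. □

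Condition (11) involves only $R$, the weights and the output. Success can therefore be verified after the run.

## 5 Applications

We first give two classes of smooth targets. We then treat the one-factor problem, and finally return to the order effect and the local rate.

### 5.1 Perturbed and Estimated Correlation Matrices

Let $\bar R$ be any correlation matrix and $0<t\le1$. Let $E$ be symmetric with zero diagonal, and with independent entries above the diagonal that are uniform on $[-1,1]$. Then

$$R=(1-t)\bar R+tI+(t/n)E$$

is a correlation matrix within $2t$ of $\bar R$ in every entry. A translation by $v$ changes its law by at most $\frac n{2t}\sum_{i<j}|v_{ij}|$ in total variation. So Theorem 1 applies with $\sigma=t/n^2$.

A matrix estimated from a normal sample needs no added perturbation.

**Proposition 3** *Let $R$ be the sample correlation matrix of $\nu+1$ independent observations from a normal law with nonsingular correlation matrix $\Sigma$. If $\nu\ge n+4$, then $R$ is $\sigma$-smooth with $\sigma=1/(\nu^2\operatorname{tr}\Sigma^{-1})$.*

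*Proof:* We may assume unit variances. We use three facts about the scatter matrix $M$, which has a Wishart law (Muirhead 1982, Section 3.2). Its density is proportional to

$$(\det M)^{(\nu-n-1)/2}\exp\big(-\tfrac12\operatorname{tr}\Sigma^{-1}M\big)$$

on the positive definite cone. The entry $M_{ii}$ has law $\chi^2_\nu$. The ratio $(\Sigma^{-1})_{ii}/(M^{-1})_{ii}$ has law $\chi^2_{\nu-n+1}$.

Since $(R^{-1})_{ii}=M_{ii}(M^{-1})_{ii}$, the Cauchy–Schwarz inequality gives

$$\mathbb E\operatorname{tr}R^{-1}\le\Big(\frac{\nu(\nu+2)}{(\nu-n-1)(\nu-n-3)}\Big)^{1/2}\operatorname{tr}\Sigma^{-1}\le\nu\operatorname{tr}\Sigma^{-1}.$$

Let $\Delta=\operatorname{diag}(M)^{1/2}$, and let $V$ be the symmetric matrix with zero diagonal that corresponds to $v$. The flow $M\mapsto M+t\Delta V\Delta$ preserves the diagonal and Lebesgue measure, and it translates $R$ by $tv$. The density, extended by zero, is locally Lipschitz. Integrating its derivative along the flow bounds the total variation distance by

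$$\tfrac14\,\mathbb E\,\Big|\operatorname{tr}\Big[\big((\nu-n-1)R^{-1}-\Delta\Sigma^{-1}\Delta\big)V\Big]\Big|.$$

We have $\|V\|\le\sqrt2|v|$ and $\mathbb E\operatorname{tr}(\Delta\Sigma^{-1}\Delta)=\nu\operatorname{tr}\Sigma^{-1}$. So this expression is at most $\nu^2|v|\operatorname{tr}\Sigma^{-1}$. □

### 5.2 One Factor and Locally Maximal Cuts

For $d=1$ the rows are signs, and

$$f_R(X)=\text{const}-\sum_{i<j}w_{ij}r_{ij}x_ix_j.$$

This is the maximum cut problem with edge weights $-w_{ij}r_{ij}$. Zero weights encode an arbitrary graph. We call $X$ a local minimum if no single change of sign lowers $f_R$. In Algorithm 1, replace the $T$ sweeps by the best single change of sign, made only if it lowers the objective.

**Theorem 2 (One factor)** *Let $d=1$, $n\ge2$, $w_{ij}\in\{0\}\cup[w,1]$ and $0<\varepsilon\le1$. Let $R$ be $\sigma$-smooth with $\mathbb E\,r_{ij}^2\le1$; it need not be positive semidefinite. Take*

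$$K=\Big\lceil\Big(\frac{36\,n^4}{w\sigma\varepsilon^2}\Big)^2\Big\rceil,\qquad\delta=\frac{\varepsilon\sigma}{3\sqrt K}.$$

*Then the output of the modified algorithm is an exact local minimum of $f_R$ with probability at least $1-\varepsilon$.*

*Proof:* Changing the sign of $x_i$ lowers the objective by $-2x_ia_i$. If $X$ is not a local minimum, then $x_ia_i<0$ for some $i$, and so $w_{ij}\ge w$ for some $j$. With probability at least $1/(2n^2)$, the kick adds $-\delta x_ix_j$ to $r_{ij}$. After that kick, the best change of sign gains more than $2w\delta$. Hence $D(R,X)>w\delta/n^2$. By Lemma 1, this has probability at most

$$\frac\varepsilon3+\frac{8n^4}{w\delta K}\le\varepsilon.\qquad\square$$

After scaling, the theorem covers arbitrary bounded edge weights with independent Gaussian or uniform noise. It does not bound the running time of ordinary local search. Nor does it cover all bounded densities, as the results on cuts cited in Section 2 do.

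### 5.3 The Order Effect and the Local Rate

Part (ii) of Theorem 1 includes the original choice $\lambda=\lambda_{\max}(B_i)$. So, on the event of the theorem, the original iteration started at the output of Algorithm 1 gives the same correlation matrix for every row order. Only the rotation of the limit can depend on the order.

The linear rate is incompatible with the local analysis in Proposition 1 of Pietersz & Groenen (2004), according to which the ratio of successive errors tends to one. The discrepancy arises in the last equality of their Equation (14). It treats $z^{(k)}/|z^{(k)}|$ as the current row $x^{(k)}$, whereas this vector is the next row $x^{(k+1)}$. Under condition (11), their method is faster than they stated.

## 6 Conclusions

For positive weights and a smooth random correlation matrix, rank reduction admits a method that is built from majorization sweeps, runs in polynomial time, and converges with high probability to a local minimum that is strict up to rotation. The same exponent serves for all ranks $2\le d<n$, and each further digit has polynomial cost. Only the starting point of the original iteration has to be changed. We have not determined whether the modified principal component start gives the same guarantee, or whether zero weights can be allowed when $d\ge2$.

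## References

Ahmadi, A. A. & Zhang, J. (2022), 'On the complexity of finding a local minimizer of a quadratic function over a polytope', *Mathematical Programming* **195**, 783–792.

Angel, O., Bubeck, S., Peres, Y. & Wei, F. (2017), Local max-cut in smoothed polynomial time, *in* 'Proceedings of STOC 2017'.

Charon, I. & Hudry, O. (1993), 'The noising method: a new method for combinatorial optimization', *Operations Research Letters* **14**, 133–137.

Chen, X., Guo, C., Vlatakis-Gkaragkounis, E. V., Yannakakis, M. & Zhang, X. (2020), Smoothed complexity of local max-cut and binary max-CSP, *in* 'Proceedings of STOC 2020'.

Chen, Z., Li, Y. & Li, Z. (2025), Randomized coordinate gradient descent almost surely escapes strict saddle points, arXiv:2508.07535.

Chen, Z., Li, Y. & Lu, J. (2023), 'On the global convergence of randomized coordinate gradient descent for nonconvex optimization', *SIAM Journal on Optimization* **33**.

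Cifuentes, D. & Moitra, A. (2022), Polynomial time guarantees for the Burer–Monteiro method, *in* 'Advances in Neural Information Processing Systems 35'.

Criscitiello, C. & Boumal, N. (2019), Efficiently escaping saddle points on manifolds, *in* 'Advances in Neural Information Processing Systems 32'.

Du, S. S., Jin, C., Lee, J. D., Jordan, M. I., Póczos, B. & Singh, A. (2017), Gradient descent can take exponential time to escape saddle points, *in* 'Advances in Neural Information Processing Systems 30'.

Etscheid, M. & Röglin, H. (2017), 'Smoothed analysis of local search for the maximum-cut problem', *ACM Transactions on Algorithms* **13**(2).

Fearnley, J., Goldberg, P. W., Hollender, A. & Savani, R. (2023), 'The complexity of gradient descent: CLS = PPAD ∩ PLS', *Journal of the ACM* **70**(1).

Gao, Y. & Sun, D. (2010), A majorized penalty approach for calibrating rank constrained correlation matrix problems, Technical report, National University of Singapore.

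Grubišić, I. & Pietersz, R. (2007), 'Efficient rank reduction of correlation matrices', *Linear Algebra and its Applications* **422**, 629–653.

Jin, C., Ge, R., Netrapalli, P., Kakade, S. M. & Jordan, M. I. (2017), How to escape saddle points efficiently, *in* 'Proceedings of ICML 2017'.

Kalai, A. & Vempala, S. (2005), 'Efficient algorithms for online decision problems', *Journal of Computer and System Sciences* **71**, 291–307.

Lee, J. D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M. I. & Recht, B. (2019), 'First-order methods almost always avoid strict saddle points', *Mathematical Programming* **176**, 311–337.

Muirhead, R. J. (1982), *Aspects of Multivariate Statistical Theory*, Wiley, New York.

Pietersz, R. & Groenen, P. J. F. (2004), 'Rank reduction of correlation matrices by majorization', *Quantitative Finance* **4**(6), 649–662. Numbering refers to the version of 8 September 2004.

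Spielman, D. A. & Teng, S.-H. (2004), 'Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time', *Journal of the ACM* **51**(3), 385–463.

Wang, P.-W., Chang, W.-C. & Kolter, J. Z. (2017), The Mixing method: low-rank coordinate descent for semidefinite programming with diagonal constraints, arXiv:1706.00476.

Zhang, Z. & Wu, L. (2003), 'Optimal low-rank approximation to a correlation matrix', *Linear Algebra and its Applications* **364**, 161–187.

## A Proof of Equation (8)

The quantities $P$, $G$, $H$, $J$ and $m_i$ refer to the pair $(R,X)$ before the kick. Let $R'$ be the kicked target. By Step 1 of Proposition 1, there is a $\rho=\mathrm{poly}\cdot\sqrt T\,\delta$ that bounds $\delta$, $|G|$ and $|Y-X|$ for every configuration $Y$ visited during the stage. This includes the configurations inside a sweep.

Put $V=P(Y-X)$. Since the rows have unit length,

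$$y_i-x_i-v_i=-\tfrac12|y_i-x_i|^2x_i,$$

so $Y-X=V+O(\rho^2)$. The derivative of $G$ with respect to $r_{ij}$ is $-w_{ij}J^Te_{ij}$. The projection of its derivative in a tangent direction $V$ is $HV$. Taylor's theorem therefore gives

$$P\,G_{R'}(Y)=G\pm\delta b+HV+O(\mathrm{poly}\cdot\rho^2),\tag{13}$$

where the sign is that of the kick.

Let $g$ be row $i$ of $G_{R'}(Y)$, and let $m$ be the value of $6n+L_{ii}$ at $(R',Y)$. Then $|g|\le\mathrm{poly}\cdot\rho$, $m\ge3n$ and $|m-m_i|\le\mathrm{poly}\cdot\rho$. The updated row is

$$y_i^+=\frac{my_i-g}{\sqrt{m^2+|g|^2}},$$

and hence $m_i(y_i^+-y_i)=-g+O(\mathrm{poly}\cdot\rho^2)$. Projecting and using (13), we obtain

$$m_i(v_i^+-v_i)=-(G\pm\delta b+HV)_i+O(\mathrm{poly}\cdot\rho^2).$$

Write $V_t^\pm=P(Y_t^\pm-X)$. When row $i$ is updated in sweep $t+1$, the rows $j<i$ of $V$ are those of $V_{t+1}^\pm$, and the other rows are those of $V_t^\pm$. Collecting the $n$ rows gives

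$$Z(V_{t+1}^\pm-V_t^\pm)=-(G\pm\delta b+HV_t^\pm)+O(\mathrm{poly}\cdot T\delta^2).$$

Subtracting the two equations and dividing by $2\delta$ gives (8). □
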